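\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[chapter]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Curse of Dimensionality for Pivot-based Indexes\\ without Concentration of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
Volnyansky's theorem on the curse of dimensionality says that a pivot-based index is no faster than a linear scan. It assumes normal concentration of measure, a bound on the VC dimension of balls, a dimension $d$ superlogarithmic in the size $n$ of the dataset, and $o(n/d)$ pivots.

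We prove a lower bound that in Euclidean space needs none of these assumptions. Call two points of a sample $c$-near if their distance is at most $c$ times the nearest neighbour distance of each. Fix $c<\sqrt{3/2}$. For every probability measure on a Hilbert space, every $n$ and every choice of pivots, the expected cost of a query is at least a constant times the expected number of $c$-near partners of a point in a sample of size $2n$. At $c=\sqrt{3/2}$ this becomes false. A similar bound holds in all uniformly convex spaces, and the version for general metric spaces contains the original theorem.

We deduce the curse for heavy-tailed data and for low-dimensional data with high-dimensional noise. We also show that for every isotropic log-concave measure on $\R^d$, and with no relation between $n$ and $d$, the best pivot index costs $\min\{(1-o(1))n,\,e^{\Theta(d)}\}$ on a typical query.

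\chapter*{Introduction}
Suppose we are asked whether a collection of sound recordings is worth indexing for similarity search. Theory offers a warning. By the main theorem of \cite{Vol09}, if the data come from a space with strong concentration of measure, an index built on pivots will save almost nothing.

The warning is hard to act on. Concentration is a statement about all Lipschitz functions at once, and little is needed to spoil it. One feature of the recordings that varies on a large scale, such as loudness, will do it. So will a few very unusual recordings. In neither case is there any reason to think that search has become easy.

We replace concentration by a quantity that can be read off a sample: the number of points that are almost as close to a given point as its nearest neighbour, and for which the same is true in return. In Euclidean space a pivot can on average discard only a bounded number of such points, wherever it is placed. Each pivot costs one distance computation, so their number is, up to a constant, a lower bound for the cost of search.

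In Chapter 1 we recall the cost model and the theorem to be improved.

In Chapter 2 we define near pairs and count them for several kinds of data that need not exhibit normal concentration.

In Chapter 3 we bound the number of near pairs that one pivot can separate. Convexity does the work here that was previously done by the VC dimension.

In Chapter 4 the two counts are combined into the main result, Theorem \ref{thm:main}. We then determine the cost of search in log-concave data for all values of $n$ and $d$, and compare with earlier lower bounds.

In Chapter 5 we build two indexes that do perform well. They show that the ratio $\sqrt{3/2}$ is sharp, and that some assumption on the geometry of the space is needed.

\tableofcontents

\chapter{Pivot-based indexing for similarity search}
\section{The search problem}
Throughout, $(\Omega,\rho)$ is a separable metric space with a Borel probability measure $\mu$. The dataset $X=(X_1,\ldots,X_n)$ and the query centre $q$ are drawn independently according to $\mu$. Samples are indexed families, so repeated points count separately. We write $B(x,t)$ for a closed ball and $|x|$ for a Hilbert norm. In an expression such as $P(\rho<s)$, the letter $\rho$ stands for the distance between two independent points. The distance from $q$ to its nearest neighbour is
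\[r_X(q)=\min_i\rho(q,X_i).\]

\begin{definition}
A \emph{pivot index} consists of points $p_1,\ldots,p_k\in\Omega$, $k\ge0$, together with their distances to the dataset. Put
\[\rho_k(q,x)=\max_j|\rho(q,p_j)-\rho(x,p_j)|\qquad(\rho_0=0).\]
The set of \emph{discarded} points and the \emph{cost} of the query are
\[C(q)=\{i:\rho_k(q,X_i)>r_X(q)\},\qquad T=T(q)=k+n-|C(q)|.\]
\end{definition}

This is the cost model of \cite{Vol09} for a range query of radius $r_X(q)$. A larger radius discards fewer points, so our lower bounds apply to every range query with a nonempty answer. The pivots, and their number, may be chosen by any measurable or randomized rule that knows $\mu$ and $X$ but not $q$. They need not lie in the support of $\mu$.

\section{The curse of dimensionality}
The concentration function $\alpha(\epsilon)$ is the supremum of $1-\mu(A_\epsilon)$ over sets with $\mu(A)\ge1/2$, where $A_\epsilon$ is the open $\epsilon$-neighbourhood. If $f$ is 1-Lipschitz with median $M$, each of the sets $\{f\ge M+\epsilon\}$ and $\{f\le M-\epsilon\}$ has measure at most $\alpha(\epsilon)$.

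The setting of \cite{Vol09} is a sequence of spaces $(\Omega_d,\rho_d,\mu_d)$ and sizes $n=n_d$ with the following properties.
\begin{itemize}
\item[(H1)] The spaces form a normal L\'evy family, $\alpha_d(\epsilon)\le A_0e^{-a_0\epsilon^2d}$, scaled so that the median distance between two points stays bounded away from zero.
\item[(H2)] Closed balls have VC dimension $O(d)$.
\item[(H3)] $d=\omega(\log n)$ and $d=n^{o(1)}$.
\end{itemize}

\begin{theorem}[\cite{Vol09}, see also \cite{VP09}]\label{thm:old}
Assume (H1)--(H3) and $k=o(n/d)$, and fix $\varepsilon>0$. Let $\eta_d$ be the probability that at least half of the queries cost less than $(1-\varepsilon)n$. Then $\sum_d\eta_d<\infty$.
\end{theorem}

Both sources express doubts that real data satisfy (H1). The paper \cite{VP09} ends by asking for an analysis of intrinsically low-dimensional data in a high-dimensional domain.

\chapter{Near pairs}
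It has been known since \cite{BGRS99} that in high dimension the nearest neighbour is often barely nearer than a typical point. The ratio of the two distances is proposed as a measure of difficulty in \cite{HKC12}. We will need a local and symmetric version of this ratio.

\begin{definition}
Let $Z$ be a family of $N\ge2$ points of $\Omega$, and let $c\ge1$. For a member $x$ of $Z$, let $r(x)$ be its distance to the nearest other member. A pair of members $\{x,y\}$ is \emph{$c$-near} if
\[\rho(x,y)\le c\min\{r(x),r(y)\}.\]
We denote by $\pi_c(N)$ the probability that the first two points of an i.i.d.\ sample of size $N$ form a $c$-near pair.
\end{definition}

Thus a point has on average $(N-1)\pi_c(N)$ near partners. The histogram of distances is often enough to estimate this number.

\begin{lemma}\label{l:hist}
For every $s>0$,
\[1-\pi_c(N)\le P(\rho>cs)+2N\,P(\rho<s).\]
\end{lemma}
\begin{proof}
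The pair is $c$-near as soon as its distance is at most $cs$ and each of the $2N-3$ distances involving one of its members is at least $s$.
\end{proof}

\section{Examples}
\begin{example}[Heavy tails]\label{eg:tails}
Give $\R^d$ the $\ell^p$ norm, $1<p<\infty$. Let the coordinates be i.i.d., with a fixed law that has a finite $p$th moment and is not a point mass. Then $\rho^p$ is a sum of $d$ i.i.d.\ nonnegative variables with some mean $w>0$. Fix $c>1$ and put $s=(wd)^{1/p}/\sqrt c$. By the law of large numbers $P(\rho>cs)\to0$. Chernoff's bound for the lower tail, which for nonnegative variables needs no further moments, gives $P(\rho<s)\le e^{-ad}$ for some $a>0$. Hence $\pi_c(N)\to1$ if $N\le e^{ad/2}$.

If the coordinates have polynomial tails, the first coordinate alone shows that the rescaled spaces violate (H1).
\end{example}

\begin{example}[Signal and noise]\label{eg:noise}
Let $S$ be any fixed random vector, for instance a random point of a circle. Let $G$ be an independent standard Gaussian vector in $\R^d$, fix a noise level $h>0$, and let $\mu$ be the law of $(S,hG/\sqrt d)$. Suppose $\log N=o(d)$. By the usual $\chi^2$ tail bounds, with probability $1-o(1)$ the noise contributes between $1.9h^2$ and $2.1h^2$ to every squared distance in the sample. As $2.1+\frac14<\frac54\cdot1.9$, we get
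\[\pi_{\sqrt5/2}(N)\ge P(|S-S'|\le h/2)-o(1),\]
where $S'$ is an independent copy of $S$. The probability on the right is a positive constant. Unless $S$ is constant, these spaces show no concentration of measure at all.
\end{example}

\begin{example}[Fixed dimension]\label{eg:density}
If $\mu$ has any density $f$ on Euclidean $\R^d$, then
\[\liminf_{n\to\infty}n\,\pi_c(2n)\ge c^d/4.\]
Indeed, writing the second point as $x+n^{-1/d}z$,
\[n\,\pi_c(2n)=\int d\mu(x)\int(1-\mu(U))^{2n-2}f(x+n^{-1/d}z)\,dz,\]
where $U$ is the union of the open balls of radius $n^{-1/d}|z|/c$ about the two points. Almost every $x$ is a Lebesgue point with $f(x)>0$. There $f(x+n^{-1/d}z)\to f(x)$ in $L^1(dz)$ on bounded sets, and $\limsup n\mu(U)\le2f(x)v_d|z|^d/c^d$, with $v_d$ the volume of the unit ball. So the lower limit of the inner integral is at least
\[\int\exp\left(-4f(x)v_d|z|^d/c^d\right)f(x)\,dz=c^d/4,\]
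and Fatou's lemma gives the claim.
\end{example}

\begin{example}[Log-concave measures]\label{eg:lc}
Let $W$ have a log-concave density on Euclidean $\R^d$ and be \emph{isotropic}, that is, have mean zero and identity covariance. Up to an affine map this includes the uniform measure on every convex body. Such measures need not satisfy (H1), as independent exponential coordinates show. We quote three estimates for the law $\mu$ of $W$, in which $A\ge1$ and $0<a\le1$ are absolute constants:
\begin{align}
\mu(B(x,t))&\le(At/\sqrt d)^d\quad\text{for all }x,t,\label{eq:slice}\\
P(|W|\ge1.05\sqrt d)&\le Ae^{-a\sqrt d},\label{eq:up}\\
P(|W|\le0.95\sqrt d)&\le Ae^{-ad}.\label{eq:down}
\end{align}
The first follows from the slicing theorem of Klartag and Lehec \cite{KL24}, in the form that the density is at most $e^{O(d)}$ (see \cite[Corollary 4.5]{FMW16} for the passage from entropy to density). The second is due to Gu\'edon and Milman \cite{GM11}, and the third to Brazitikos and Milman \cite{BM26}.

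By Pr\'ekopa's theorem \cite{Pre73}, the function $t\mapsto\mu(B(x,t))$ is log-concave, and $(W-W')/\sqrt2$ is again isotropic and log-concave. Since $1.05/0.95<\sqrt5/2$, Lemma \ref{l:hist} with $s=0.95\sqrt{2d}$ gives
\begin{equation}\label{eq:lcnear}
1-\pi_{\sqrt5/2}(N)\le Ae^{-a\sqrt d}+2NAe^{-ad}.
\end{equation}
\end{example}

\chapter{The branching of a sample}
We now ask how many near pairs a single pivot can tell apart. A pivot placed on top of a sample point may separate it from nearly all its partners, so there is no useful bound for each point on its own. What we can hope for is that one pivot cannot do this for many points at once.

\begin{definition}
A point $p\in\Omega$ \emph{cuts} the pair $\{x,y\}$ of members of $Z$ if
\[|\rho(x,p)-\rho(y,p)|>\min\{r(x),r(y)\}.\]
The family $Z$ has \emph{branching at most $b$} at ratio $c$ if, for every $p\in\Omega$, each $c$-near pair cut by $p$ can be charged to one of its two members in such a way that no member is charged more than $b$ times. We denote by $\theta_{c,b}(N)$ the probability that an i.i.d.\ sample of size $N$ does not have this property.
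\end{definition}

Cutting is an open condition on $p$. It is therefore enough to let $p$ run over a countable dense set, which settles all questions of measurability.

\section{Calculating the branching}
In the first two calculations we charge each pair to the member that is farther from $p$. Suppose $y$ is charged for the pairs $\{y,x_1\},\ldots,\{y,x_l\}$, and put $s_i=\rho(y,x_i)$. Then $s_i>0$, and both $r(y)$ and $r(x_i)$ are at least $s_i/c$. Hence, for $i\ne j$,
\begin{equation}\label{eq:facts}
s_j\ge s_i/c,\qquad\rho(x_i,x_j)\ge s_i/c,\qquad\rho(y,p)-\rho(x_i,p)>s_i/c.
\end{equation}
In a Hilbert space we also have, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tangent}
|x-p|-|y-p|\ge\langle u,x-y\rangle,\qquad\text{where }u=\frac{y-p}{|y-p|}.
\end{equation}

The next argument is close in spirit to Stone's cone lemma \cite{Sto77}. Its last step is the averaging used by Rankin for spherical codes \cite{Ran55}.

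\begin{lemma}\label{l:hilbert}
Let $\Omega$ be a Hilbert space and $1\le c<\sqrt{3/2}$. Every finite family has branching strictly less than $1/(3-2c^2)$ at ratio $c$. In particular it has branching at most $1$ at ratio $\sqrt5/2$.
\end{lemma}
\begin{proof}
Let $l\ge1$ and $v_i=(y-x_i)/s_i$. By \eqref{eq:facts} and \eqref{eq:tangent}, these unit vectors satisfy $\langle u,v_i\rangle>1/c$.

Take $i\ne j$ with $s_j\le s_i$, and put $t=s_j/s_i\in[1/c,1]$. The inequality $|x_i-x_j|\ge s_i/c$ reads $1+t^2-2t\langle v_i,v_j\rangle\ge c^{-2}$, so
\[2\langle v_i,v_j\rangle\le t+\frac{1-c^{-2}}{t}\le2-c^{-2}.\]
The last step holds because the middle expression increases in $t$ when $t^2\ge1-c^{-2}$, and $t^2\ge c^{-2}\ge1-c^{-2}$. Therefore
\[\frac{l^2}{c^2}<\Big|\sum_iv_i\Big|^2\le l+l(l-1)\Big(1-\frac1{2c^2}\Big),\]
which simplifies to $l(3-2c^2)<1$.
\end{proof}

If we do not insist on the best ratio, much less than an inner product is needed.

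\begin{definition}
Let $0<\delta\le1/2$. A metric space is \emph{$\delta$-convex} if for all $x,x'$ there is a point $w$ with the following property. For every $y$, writing $s=\max\{\rho(y,x),\rho(y,x')\}$, we have $\rho(y,w)\le s$, and we have $\rho(y,w)\le(1-\delta)s$ whenever $\rho(x,x')\ge s/2$.
\end{definition}

Taking for $w$ the midpoint, we see that every uniformly convex normed space is $\delta$-convex for some $\delta$. For $\ell^p$ with $1<p<\infty$, the value of $\delta$ does not depend on the dimension. Every CAT(0) space is $\frac1{32}$-convex, since there $\rho(y,w)^2\le s^2-\rho(x,x')^2/4$.

\begin{lemma}\label{l:convex}
In a $\delta$-convex space every finite family has branching at most $1$ at ratio $c=(1-\delta)^{-1/2}$.
\end{lemma}
\begin{proof}
Suppose $y$ is charged twice, with $s_1\ge s_2$, and let $w$ be the point associated with $x_1,x_2$. By \eqref{eq:facts}, $\rho(x_1,x_2)\ge s_1/2$, so $\rho(y,w)\le(1-\delta)s_1$. On the other hand
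\[\rho(w,p)\le\max_{i=1,2}\rho(x_i,p)<\rho(y,p)-s_1/c^2.\]
The triangle inequality now gives $\rho(y,w)>s_1/c^2=(1-\delta)s_1$, a contradiction.
\end{proof}

The third calculation serves only to show that Theorem \ref{thm:old} fits the same pattern. The shells in it are those of \cite{Vol09} and \cite{Pes12}.

\begin{lemma}\label{l:levy}
Assume (H1), and let closed balls have VC dimension at most $V$, where $1\le V=O(d)$. If $\log N=o(d)$, then $1-\pi_2(N)$ and $\theta_{2,4V}(N)$ are exponentially small in $d$.
\end{lemma}
\begin{proof}
Let $M_p$ be the least median of $\rho(\cdot,p)$. This is a 1-Lipschitz function of $p$; let $M$ be a median of it. Then $P(|\rho-M|\ge2\epsilon)\le4\alpha_d(\epsilon)$. In particular $M$ is bounded away from zero for large $d$. Except with probability $2N^2\alpha_d(M/6)$, all distances in the sample lie between $2M/3$ and $4M/3$. In that case all pairs are 2-near, and every pair cut by $p$ has a member in one of the sets
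\[\{\rho(\cdot,p)\le M_p-M/3\},\qquad\{\rho(\cdot,p)>M_p+M/3\}.\]
Pick such a member and charge the pair to the other one. The branching is then at most $4V$, unless one of these sets contains $2V$ sample points.

Consider either of the two classes of sets, with $p$ in a countable dense set and empty sets omitted. It has VC dimension at most $V$, and its members have measure at most $1/(2L)$ for an integer $L$ that is exponentially large in $d$. Let $P_0$ be the probability that some member contains $2V$ given independent points. When that happens, $L$ further independent points all avoid this member with probability at least $1/2$. By Sauer's lemma the class has at most $(V+1)\binom{L+2V}{V}$ traces on the $L+2V$ points. By symmetry,
\[\frac{P_0}2\le(V+1)\binom{L+2V}{V}\Big/\binom{L+2V}{2V}\le(V+1)\Big(\frac{2V}{L}\Big)^V.\]
The probability that some member contains $2V$ points of our sample is thus at most $N^{2V}P_0\le2(V+1)(2VN^2/L)^V$, which is exponentially small.
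\end{proof}

\section{A single query}
When the pivot is not too close to the query centre, we can dispense with charging.

\begin{lemma}\label{l:single}
Let $\Omega$ be a Hilbert space, $r>0$, $0<\gamma\le1$ and $\epsilon=\gamma^3/30$. Suppose $|q-p|\ge\gamma r$, and let $S\subset B(q,(1+\epsilon)r)$ have all pairwise distances at least $\gamma r$. Then at most two points $x\in S$ satisfy $\big||x-p|-|q-p|\big|>r$.
\end{lemma}
\begin{proof}
Let $u=(q-p)/|q-p|$. If $|x-p|<|q-p|-r$, then $\langle-u,x-q\rangle>r$ by \eqref{eq:tangent}. If $|x-p|>|q-p|+r$, squaring gives
\[\langle u,x-q\rangle>r-\frac{((1+\epsilon)^2-1)r^2}{2|q-p|}\ge\Big(1-\frac{3\epsilon}{2\gamma}\Big)r.\]
In either case, for one choice of sign,
\[|x-(q\pm ru)|^2\le\Big(2\epsilon+\epsilon^2+\frac{3\epsilon}\gamma\Big)r^2\le\frac{6\epsilon r^2}{\gamma}<\frac{\gamma^2r^2}4.\]
An open ball of radius $\gamma r/2$ contains at most one point of $S$.
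\end{proof}

The lemma also applies to schemes such as AESA, which pick pivots from the dataset while the search is running. Take $r=r_X(q)>0$, $\gamma=0.95$, and let $S$ consist of the $1.02$-near partners of $q$ in the family $(X,q)$. Computing the distance to one data point settles at most three points of $S$, counting the data point itself. Such a scheme therefore needs at least $|S|/3$ distance computations, whatever the dataset.

\chapter{Linking samples and queries}
Branching treats all points of a sample alike, whereas the pivots are chosen with the dataset in view and before the query arrives. To connect the two we borrow the second sample of Vapnik and Chervonenkis \cite{VC71}, and let it play the role of a batch of future queries.

Fix $c\ge1$ and integers $b,m,n\ge1$, and put
\begin{equation}\label{eq:sigma}
\sigma=1-\pi_c(n+m)+\theta_{c,b}(n+m).
\end{equation}

\begin{lemma}\label{l:link}
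There is a function $\xi(X)\ge0$ with $\E\,\xi\le\sigma$ such that, for every dataset $X$ and every set of $k$ pivots,
\[\int\big(|C(q)|-bk\big)^+\,d\mu(q)\le n\,\xi(X)+\frac{bkn}m.\]
\end{lemma}
\begin{proof}
Draw $Y_1,\ldots,Y_m$ independently according to $\mu$, and let $Z=(X,Y)$. If $Z$ has branching at most $b$ at ratio $c$, let $U$ be the number of pairs $\{X_i,Y_j\}$ that are not $c$-near in $Z$. Otherwise let $U=nm$. Put $\xi(X)=\E(U\mid X)/(nm)$. By symmetry $\E\,\xi\le\sigma$.

Now fix $X$ and the pivots. We claim that for every $Y$,
\begin{equation}\label{eq:count}
\sum_{j=1}^m\big(|C(Y_j)|-bk\big)^+\le U+bkn.
\end{equation}
This is trivial if $U=nm$, so suppose the branching is at most $b$, and fix a charging for each pivot. The distance from $Y_j$ to the nearest other member of $Z$ is at most $r_X(Y_j)$. So if $i\in C(Y_j)$, some pivot cuts $\{X_i,Y_j\}$. This pair either fails to be $c$-near, or is charged by that pivot to $Y_j$, or is charged by it to $X_i$. There are at most $U$ pairs of the first kind in all, at most $bk$ of the second kind for each $j$, and at most $bkn$ of the third kind in all. This proves \eqref{eq:count}. It remains to average over $Y$ and divide by $m$.
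\end{proof}

\section{Main result}
\begin{theorem}\label{thm:main}
Let $\mu$ be any Borel probability measure on a separable metric space $\Omega$. Let a pivot index with any number $k$ of pivots, selected in any way, be built on an i.i.d.\ dataset of any size $n$. Let $m\ge1$ be an integer and $\varepsilon>0$.
\begin{enumerate}
\item For every $c\ge1$ and every integer $b\ge1$, with $\sigma$ as in \eqref{eq:sigma},
\[\E\,T\ge\frac{m}{b(m+n)}(1-\sigma)\,n,\qquad
P\big(T<(1-\varepsilon)n-(b-1)k\big)\le\frac{\sigma+n/m}{\varepsilon}.\]
\item If $\Omega$ is a Hilbert space and $1\le c<\sqrt{3/2}$, then
\begin{equation}\label{eq:main}
\E\,T\ge\frac{3-2c^2}{2}\;n\,\pi_c(2n).
\end{equation}
For $c\ge\sqrt{3/2}$ there is no positive constant that, put in place of $(3-2c^2)/2$, makes this true for all $\mu$, all $n$ and all indexes.
\item If $\Omega$ is a Hilbert space and $c=\sqrt5/2$, or if $\Omega$ is $\delta$-convex and $c=(1-\delta)^{-1/2}$, then
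\[\E\,T\ge\frac{mn}{m+n}\,\pi_c(n+m),\qquad
P\big(T<(1-\varepsilon)n\big)\le\frac{1-\pi_c(n+m)+n/m}{\varepsilon}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $X$ and the pivots, and let $\beta=b(m+n)/m\ge1$. Lemma \ref{l:link} gives $\int|C|\,d\mu\le\beta k+n\xi$. Hence
\[\beta\int T\,d\mu\ge\beta k+\int(n-|C|)\,d\mu\ge(1-\xi)n.\]
Next, the inequality $T<(1-\varepsilon)n-(b-1)k$ is the same as $|C|-bk>\varepsilon n$. This is impossible if $bk\ge n$. If $bk<n$, Lemma \ref{l:link} and Markov's inequality show that it holds on a set of queries of measure at most $(\xi+n/m)/\varepsilon$. Taking expectations proves part 1.

For \eqref{eq:main} take $m=n$ and $b=\lfloor1/(3-2c^2)\rfloor$, so that $\theta_{c,b}=0$ by Lemma \ref{l:hilbert}. The statement about $c\ge\sqrt{3/2}$ is proved in Section \ref{sec:sharp}. For part 3 take $b=1$ and use Lemmas \ref{l:hilbert} and \ref{l:convex}.
\end{proof}

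Let us first check that Theorem \ref{thm:old} is a special case. Take $c=2$, $b=4V$ and $m=\lceil ne^{\sqrt d}\rceil$. By Lemma \ref{l:levy}, $\sigma+n/m=O(e^{-\sqrt d})$. If $k=o(n/d)$ then $(b-1)k\le\varepsilon n/2$ for large $d$, so part 1 gives $P(T<(1-\varepsilon)n)=O(e^{-\sqrt d})$. By Markov's inequality $\eta_d$ is at most twice this probability, and so is summable.

In convex spaces all of (H1)--(H3), and the restriction on $k$, can be traded for a condition on the histogram of distances.

\begin{corollary}\label{cor:hist}
Consider a sequence of spaces as in part 3 of Theorem \ref{thm:main}, with a common value of $c$. Suppose there are numbers $s_d>0$ such that
\[P(\rho_d>cs_d)\to0\qquad\text{and}\qquad n_d\,P(\rho_d<s_d)\to0.\]
Then $P(T<(1-\varepsilon)n_d)\to0$ for every $\varepsilon>0$ and every sequence of pivot indexes. In Hilbert spaces any fixed $c<\sqrt{3/2}$ may be used, provided $k=o(n_d)$.
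\end{corollary}
\begin{proof}
Let $m/n_d$ tend to infinity so slowly that $m\,P(\rho_d<s_d)\to0$. Then $\pi_c(n_d+m)\to1$ by Lemma \ref{l:hist}. Apply part 3, or for the last claim part 1 and Lemma \ref{l:hilbert}.
\end{proof}

We can now read off what happens in the examples of Chapter 2, for every choice of pivots.
\begin{itemize}
\item For the heavy-tailed data of Example \ref{eg:tails}, all but a vanishing fraction of queries cost at least $(1-o(1))n$, as soon as $d$ exceeds a suitable constant times $\log n$.
\item For the noisy data of Example \ref{eg:noise} with $d=\omega(\log n)$, part 3 with $m=nd$ gives $\E\,T\ge(P(|S-S'|\le h/2)-o(1))\,n$. Any fixed amount of noise makes the cost linear, even if the signal is one-dimensional. This answers one form of the question in \cite{VP09}.
\item For every density on $\R^d$, $d\ge3$, Example \ref{eg:density} and \eqref{eq:main} with $c^2=\frac32(1-\frac1d)$ give $\liminf_{n\to\infty}\E\,T\ge\frac3{16d}(3/2)^{d/2}$.
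\end{itemize}

\section{Log-concave data of any size}
For log-concave measures we can cover the whole range between the linear cost of a small dataset and the exponential cost of a huge one.

\begin{theorem}\label{thm:lc}
There are absolute constants $a_1,A_1>0$ such that the following holds for all $d$ and $n$ and every isotropic log-concave measure on Euclidean $\R^d$. For every pivot index and every $0<\varepsilon<1$,
\[P\big(T<\min\{(1-\varepsilon)n,\,e^{a_1d}\}\big)\le\frac{A_1}\varepsilon\,e^{-a_1\sqrt d}.\]
Conversely, there is a pivot index with $P(T>\min\{n,\,e^{A_1d}\})\le A_1e^{-a_1\sqrt d}$.
\end{theorem}
\begin{proof}
By adjusting $A_1$ we may assume that $d$ is large. Let $a,A$ be as in Example \ref{eg:lc} and put $\lambda=a/3$. If $n\le e^{\lambda d}$, the lower bound follows from \eqref{eq:lcnear} and part 3 of Theorem \ref{thm:main} with $m=\lceil e^{2\lambda d}\rceil$. So let $n>e^{\lambda d}$, and set
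\[K=\frac8{e^{-\lambda/2}-e^{-\lambda}},\qquad\gamma=\frac1{eAK},\qquad\epsilon=\frac{\gamma^3}{30},\qquad\kappa=\frac{\epsilon\gamma\lambda}8,\qquad t=Kn^{-1/d}\sqrt d.\]
The first four numbers are absolute constants. By \eqref{eq:slice},
\begin{equation}\label{eq:small}
\text{every ball of radius }\gamma t\text{ has measure at most }e^{-d}/n.
\end{equation}

\emph{The radius of a typical query.} By the usual volume argument, $B(0,2\sqrt d)$ can be covered by at most
\[(1+8\sqrt d/t)^d=n\,(n^{-1/d}+8/K)^d\le ne^{-\lambda d/2}\]
balls of radius $t/2$. Let $Q$ be the part of $B(0,2\sqrt d)$ covered by those balls that have measure at least $e^{\lambda d/4}/n$. By \eqref{eq:up},
\[1-\mu(Q)\le Ae^{-a\sqrt d}+e^{-\lambda d/4}.\]

Fix $q\in Q$ and write $F(s)=n\,\mu(B(q,s))$. This function is continuous and log-concave, with $F(\gamma t)\le e^{-d}$ and $F(t)\ge e^{\lambda d/4}$. Let $r\in(\gamma t,t)$ be the least solution of $F(r)=e^{-\kappa d}$. Since $(1+\epsilon)r\ge(1-\epsilon\gamma)r+\epsilon\gamma t$,
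\[M:=F((1+\epsilon)r)\ge F(r)^{1-\epsilon\gamma}F(t)^{\epsilon\gamma}\ge e^{-\kappa d+\epsilon\gamma\lambda d/4}=e^{\kappa d}.\]

\emph{The lower bound.} Consider the following events.
\begin{enumerate}
\item $r_X(q)\ge r$. This fails with probability at most $e^{-\kappa d}$.
\item The ball $B(q,(1+\epsilon)r)$ contains at least $M/2$ data points. By Chebyshev's inequality this fails with probability at most $4/M$.
\item At most $M/4$ data points in that ball have another data point within distance $\gamma t$. By \eqref{eq:small} their expected number is at most $Me^{-d}$, so this fails with probability at most $4e^{-d}$.
\item Either $k>n$, or no pivot is within distance $\gamma t$ of $q$. Here we fix the pivots instead and let $q$ be random. By \eqref{eq:small} this fails with probability at most $e^{-d}$.
\end{enumerate}
Suppose that $q\in Q$ and all four events occur. If $k>n$ then $T>n\ge M$. Otherwise the ball contains at least $M/4$ data points at mutual distances greater than $\gamma r$. By Lemma \ref{l:single}, each pivot discards at most two of them. Hence
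\[T\ge k+(M/4-2k)^+\ge M/8\ge e^{\kappa d}/8.\]

\emph{The upper bound.} If $n\le e^{A_1d}$ we use no pivots. Otherwise, taking $A_1\ge\lambda$, the notation above applies. Let $v$ run over a $\frac14$-net of the unit sphere with at most $9^d$ points, and take the pivots $-Lv$. Choose $L$ so large that $(q+Lv)/|q+Lv|$ is within $\frac14$ of $v$ whenever $|q|\le2\sqrt d$. For such $q$, \eqref{eq:tangent} gives $\rho_k(q,x)\ge|x-q|/2$ for all $x$.

For $q\in Q$ we have $r_X(q)\le t$ except with probability $\exp(-e^{\lambda d/4})$, and then every data point outside $B(q,2t)$ is discarded. By \eqref{eq:slice} and Markov's inequality, that ball contains at most $(2eAK)^d$ data points except with probability $e^{-d}$. Outside these exceptional events, $T\le9^d+(2eAK)^d$.
\end{proof}

\section{Earlier lower bounds}
The closest earlier results are Theorem \ref{thm:old} and its revision by Pestov \cite[Theorem 4.1 and Corollary 4.2]{Pes12}. Under (H1)--(H3), the revision gives a cost of order at least $n/(d\log n)$ for arbitrary pivots, and $(1-o(1))n$ for pivots taken from the dataset. A bound of order $n^{1/4}$ for metric trees, also under normal concentration, is proved in \cite{Pes13}. These results do not cover heavy tails, noisy low-dimensional data, general log-concave measures, or any case with $d=O(\log n)$.

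Shaft and Ramakrishnan \cite{SR06} assume only that the relative variance of distances vanishes, and treat a wide class of indexes, but they keep $n$ fixed as the dimension grows. Ch\'avez and Navarro \cite{CN01} also work from the histogram of distances. Their bound, the intrinsic dimension times $\log n$, is for pivots chosen at random. Krauthgamer and Lee \cite{KL05} prove lower bounds in terms of the doubling dimension, for worst-case queries in a black-box metric. Hetland \cite{Het20} identifies the best pivots for a given query with a minimum dominating set. Upper bounds exponential in the dimension and independent of $n$ go back to \cite{FLL93}, and the converse half of Theorem \ref{thm:lc} is of that kind.

\chapter{Two indexes that work}
\section{The ratio $\sqrt{3/2}$}\label{sec:sharp}
Here we complete the proof of part 2 of Theorem \ref{thm:main}. As $\pi_c$ increases with $c$, it is enough to consider $c=\sqrt{3/2}$. The construction rests on the fact that a code can have many words at $1/\sqrt2$ times its minimum distance from one point. The same phenomenon underlies the dense packings of \cite{Mic01}.

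Let $J$ be a large integer and $K=\binom J2$. Let $\Sigma\subset\R^K\times\R^J$ consist of the points $(\sqrt2\,x,y)$ with $x\in\{0,1\}^K$, $y\in\{0,1\}^J$ and an even number of ones in total. Let $\mu$ be uniform on $\Sigma$, and let $n=|\Sigma|=2^{K+J-1}$.

Two points of $\Sigma$ that differ in $i$ coordinates of $x$ and $j$ coordinates of $y$ are at distance $\sqrt{2i+j}$, and $i+j$ is even. So the minimum distance is $\sqrt2$, and each point has $K$ others at distance $\sqrt2$ and $KJ$ others at distance $\sqrt3$. Two sample points at distance $\sqrt3$ are $c$-near unless one of them is repeated in the sample. Hence, for large $J$,
\begin{equation}\label{eq:many}
n\,\pi_c(2n)\ge KJ\,(1-2/n)^{2n-2}\ge KJ/60.
\end{equation}

Now we choose the pivots. Let $e_l$ and $e'_i$ be the standard bases of the two factors. Consider the $6K$ unit vectors $u$ of the form $\pm e_l$ or $(\pm e'_i\pm e'_j)/\sqrt2$ with $i<j$. Let $z$ be a difference of two points of $\Sigma$ with $|z|>\sqrt2$. It has either a nonzero coordinate in the first factor or two nonzero coordinates in the second. So $\langle u,z\rangle=\sqrt2$ for one of our vectors $u$, and then $z-\sqrt2u$ is a nonzero vector orthogonal to $u$.

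For each $u$ choose a unit vector $v_u\perp u$ that is orthogonal to none of the finitely many vectors $z-\sqrt2u$ arising in this way. Then $\langle v_u,z\rangle\ne0$ for the corresponding $z$. For all small enough $h>0$, one of the two unit vectors $w=(u\pm hv_u)/\sqrt{1+h^2}$ therefore satisfies
\[\langle w,z\rangle=\frac{\sqrt2+h|\langle v_u,z\rangle|}{\sqrt{1+h^2}}>\sqrt2.\]
Fix one $h$ that works for all $z$, and take as pivots the $12K$ points $-Lw$. As $L\to\infty$ we have $|q'+Lw|-|q+Lw|\to\langle w,q'-q\rangle$. So for large $L$, any $q,q'\in\Sigma$ with $|q-q'|>\sqrt2$ satisfy $\rho_k(q,q')>\sqrt2$.

Consequently, if $r_X(q)\le\sqrt2$, all data points outside $B(q,\sqrt2)$ are discarded. The expected number of data points in that ball is $K+1$, and the ball is empty with probability at most $e^{-K}$. Therefore
\[\E\,T\le12K+(K+1)+2^{K+J}e^{-K}\le14K\]
for large $J$. Together with \eqref{eq:many}, this shows that $\E\,T/(n\,\pi_c(2n))\to0$ as $J\to\infty$. \qed

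\section{A space without convexity}
Give $\R^d$ the $\ell^\infty$ norm and let $\mu$ be uniform on $[0,1]^d$. Distances never exceed $1$, and $P(\rho<s)=(1-(1-s)^2)^d$ for $0<s<1$. If $d=\omega(\log n)$, the histogram condition of Corollary \ref{cor:hist} thus holds for every $c>1$, with $s_d=1/c$. Balls are boxes, so (H2) holds too.

Yet the $d$ pivots $-2e_l$ satisfy $\rho(x,-2e_l)=2+x_l$ on the cube. Hence $\rho_k=\rho$ there, and $T=d+1$ almost surely. Concentration of measure therefore cannot simply be deleted from Theorem \ref{thm:old} in a general metric space. Something like convexity has to take its place.

Our results concern indexes that discard points through pivots and the triangle inequality, and they leave the curse of dimensionality conjecture for arbitrary data structures open. Within that class, and in Euclidean space, a large number of near pairs is enough to make search slow, whatever the distribution of the data.

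\end{document}
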